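# The Value Exponent of Compact Fair Division

Claude

*Autonomous unpublished manuscript*

## Abstract

In compact fair division, $n$ agents share the vertices of a graph, and each bundle must be coverable by $\alpha$ balls of radius $\beta$. Madathil (2023) gave algorithms for graphs of bounded treewidth and for planar graphs. Their runtimes contain the factor $W^{O(n^2)}$, where $W$ bounds the additive integer valuations. We study how far this exponent can be lowered, for fixed $\alpha,\beta\ge1$ and assuming the Exponential Time Hypothesis.

Consider envy-freeness combined with completeness or Pareto-optimality. For $\alpha=1$, the best exponent is $\Theta(n\min\{k,n\})$ on graphs of treewidth at most $k\ge2$, and $\Theta(n^{3/2})$ on planar graphs. On every minor-closed class that excludes an apex graph, it is $0$, $\Theta(n)$ or $\Theta(n^{3/2})$. For $\alpha\ge2$, it is $\Omega(n^2/\log n)$ already at treewidth two. For proportionality and for computing maximin shares, each of these bounds is smaller by a factor of $n$. Our reduction also shows that the exponent is $\Theta(n^2)$ for classic envy-free division, where there is no graph.

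## 1 Introduction

Suppose that a few agents must divide many indivisible items, which they value with moderately large integers. The standard method is dynamic programming: process the items one by one, and record what every agent thinks of every bundle. With $n$ agents and total values at most $W$, this gives about $W^{n^2}$ states.

Madathil (2023) carried this method over to items that form a graph and bundles that must be *compact*. On $m$-vertex graphs of treewidth $k$, the resulting algorithms run in time $f(n,k,\beta)\cdot m^{O(\alpha n)}\cdot W^{O(n^2)}$ (Theorem 6.1 of that paper). They extend to planar graphs (Theorem 6.2 there), and to all minor-closed classes that exclude an apex graph. The same bound is given for proportionality, envy-freeness and maximin fairness. The paper suggests that some dependence on $W$ is unavoidable, but does not quantify it.

We show that the right exponent is a product of two numbers. The first is the number of agents whose opinion of a given bundle matters. This is one for proportionality and $n$ for envy-freeness. The second is the number of bundles that must be under construction at the same time, which depends on the graph and on $\alpha$. On a planar graph with $\alpha=1$, it is about $\sqrt n$.

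### 1.1 Our Contribution

#### 1.1.1 Our Model

We use Madathil's definitions. An instance consists of an $m$-vertex graph $G$, a set $[n]$ of agents, and additive valuations $v_1,\dots,v_n$ that give each vertex a non-negative integer value. We write $W=\max_i v_i(V(G))$ and assume $W\ge2$. An *allocation* $\pi$ gives the agents pairwise disjoint bundles $\pi(i)\subseteq V(G)$.

**Compact allocations.** Fix integers $\alpha,\beta\ge1$. A bundle $Q$ is *$(\alpha,\beta)$-compact* if it has a set of at most $\alpha$ *centres* such that every vertex of $Q$ is within distance $\beta$ of a centre in $G[Q]$. An allocation is compact if all its bundles are.

**Fairness and efficiency.** An allocation $\pi$ is *proportional* if $v_i(\pi(i))\ge v_i(V(G))/n$ for all $i$. It is *envy-free* if $v_i(\pi(i))\ge v_i(\pi(j))$ for all $i,j$. It is *complete* if it allocates every item. It is *Pareto-optimal* if no allocation, compact or not, improves one agent's utility without lowering another's. The *maximin share* of agent $i$ is the maximum of $\min_j v_i(\pi(j))$ over all compact allocations $\pi$.

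**Computational questions.** We consider two pairs of problems.

- The *envy problems* ask whether there is a compact envy-free allocation that is complete, and whether there is one that is Pareto-optimal.
- The *share problems* ask whether there is a compact proportional allocation, and what the maximin shares are.

**The value exponent.** Fix a problem, a class of graphs and the number $n$ of agents. The *value exponent* is the infimum of the numbers $e\ge0$ for which the problem can be solved in time $W^e\cdot|I|^{O(1)}$. Here $|I|$ is the size of the instance in binary encoding. The polynomial may depend arbitrarily on everything that is fixed, including $n$.

#### 1.1.2 Our Results

| $\alpha$ | Minor-closed class | Envy problems | Share problems |
|---|---|---|---|
| any | excludes some $K_{2,s}$ | $0$ | $0$ |
| $1$ | contains all $K_{2,s}$, but not all planar graphs | $\Theta(n)$ | $\Theta(1)$ |
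| $1$ | contains all planar graphs, but not all apex graphs | $\Theta(n^{3/2})$ | $\Theta(\sqrt n)$ |
| $1$ | treewidth at most $k$, for $k\ge2$ | $\Theta(n\min\{k,n\})$ | $\Theta(\min\{k,n\})$ |
| $\ge2$ | as in either of the previous two rows | $\Omega(n^2/\log n)$, $O(n^2)$ | $\Omega(n/\log n)$, $O(n)$ |
| any | treewidth at most $k$, for $k\ge n$ | $\Theta(n^2)$ | $\Theta(n)$ |

*Table 1: Value exponents. The lower bounds (Theorem 4.1) assume the Exponential Time Hypothesis (ETH) and hold for all sufficiently large $n$. The upper bounds (Theorems 5.1 and 6.1) are unconditional, and the $O(n^2)$ bounds are Madathil's. The constants may depend on $\alpha$ and $\beta$, and in the second and third rows on the class. They do not depend on $n$ or $k$.*

Assuming ETH, our results have the following consequences.

1. The factor $W^{O(n^2)}$ in Madathil's treewidth theorem cannot be replaced by $W^{o(n^2)}$ for the envy problems, whatever the values of $\alpha,\beta\ge1$.
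2. For $\alpha=1$, the exponent in the planar theorem can be lowered to $O(n^{3/2})$ for the envy problems, and no further. For $\alpha\ge2$, at most a logarithmic factor can be saved. We do not close this logarithmic gap.
3. For $\alpha=1$, the first three rows of Table 1 classify all minor-closed classes that exclude an apex graph.
4. The quadratic exponent is also necessary for classic envy-free division (Corollary 4.4).
5. For $\alpha=1$ and $\beta\ge2$, the envy lower bounds for planar graphs and for treewidth $k$ hold for 0/1 valuations, as lower bounds on the exponent of $m$ (Corollary 4.5).

Our algorithms also decide whether some compact allocation gives every agent her maximin share, within the bounds for the share problems. Our lower bounds concern computing the shares, and not this existence question.

### 1.2 Related Work

Bouveret et al. (2017) introduced the division of a graph into connected bundles. Deligkas et al. (2021) studied its parameterized complexity with respect to the number of agents and width parameters. Related constraints arise in districting (Cohen-Addad et al., 2020; Chen et al., 2026). In the classic setting, dynamic programs with a quadratic exponent appear in Aziz et al. (2023). Bu and Tao (2026) locate envy-free and efficient allocation problems within the polynomial hierarchy.

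To our knowledge, earlier lower bounds on the exponent are at most linear in $n$. Jansen et al. (2013) proved that unary bin packing with $n$ bins requires exponent $\Omega(n/\log n)$ under ETH, and Bringmann et al. (2026) removed the logarithm. Hardness for bin packing transfers to fair division with identical valuations (Bliem et al., 2016). For identical valuations, however, a linear exponent suffices. Kanellopoulos et al. (2026) give matching bounds for envy-free orientations, with an exponent linear in the treewidth. Our treewidth bounds for the share problems are close analogues of these results. The main novelty lies in the superlinear exponents for envy and in the classification.

We use several known ideas. Packing small constraints into the digits of large numbers is standard in bin packing reductions. Orientations with prescribed weighted degrees were used as a source of hardness by Bodlaender et al. (2022). Routing a sparse formula through a small graph is due to Marx (2010), and Curticapean et al. (2025) use switching networks for this purpose. The square-root treewidth bound for planar graphs covered by few balls is due to Demaine et al. (2005).

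## 2 Preliminaries

**Graphs.** An *apex graph* is a graph that becomes planar when one vertex is deleted. A *nice* tree decomposition is rooted, has empty bags at the root and the leaves, and otherwise consists of introduce, forget and join nodes. Each vertex is forgotten exactly once. For fixed $k$, a graph of treewidth $k$ has a nice decomposition of width $k$ that can be found in linear time (Bodlaender, 1996).

We use two structural results. First, a minor-closed class that excludes a planar graph has bounded treewidth (Robertson and Seymour, 1986). For the second, let $T_h$ be the $h\times h$ grid with parallel diagonals added to all its squares, and with one corner of degree two then joined to all boundary vertices.

**Theorem 2.1** (Fomin et al., 2011). *For every apex graph $H$ there is a constant $c_H$ such that every connected $H$-minor-free graph of treewidth at least $c_Hh$ can be contracted to $T_h$.*

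**ETH.** By the sparsification lemma (Impagliazzo et al., 2001), ETH implies that for some $\varepsilon>0$, 3-SAT with $M$ clauses cannot be solved in time $O(2^{\varepsilon M})$.

**Centred allocations.** Let $C_1,\dots,C_n$ be pairwise disjoint vertex sets of size at most $\alpha$. An allocation $\pi$ is *centred at* $(C_j)_j$ if, for every $j$, we have $C_j\subseteq\pi(j)$ and every vertex of $\pi(j)$ is within distance $\beta$ of $C_j$ in $G[\pi(j)]$. An allocation is compact if and only if it is centred at one of these $m^{O(\alpha n)}$ tuples.

## 3 Routing Equations through a Small Graph

This section constructs the intermediate problem behind all our lower bounds. We spread a large system of equations evenly over a fixed graph, whose vertices will later become bundles.

### 3.1 Sparse Systems

A *sparse system* is a system of equations over 0/1 variables in which every equation says that two or three distinct variables sum to $1$, and every variable occurs in one, two or three equations. An *incidence* is a pair consisting of an equation and one of its variables.

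**Lemma 3.1.** *Under ETH, there is $\varepsilon_0>0$ such that solvability of sparse systems with $N$ variables cannot be decided in time $O(2^{\varepsilon_0N})$.*

*Proof.* Take a formula with $M$ clauses, each with three literals. Replace a variable $x$ that occurs $h$ times by variables $x_1,\dots,x_{2h}$ with $x_i+x_{i+1}=1$ for $i<2h$. At its $i$th occurrence, represent $x$ by $x_{2i-1}$ and its negation by $x_{2i}$. Replace a clause $a\vee b\vee c$ by the standard gadget
$$\bar a+y_1+y_2=1,\qquad b+y_2+y_3=1,\qquad \bar c+y_3+y_4=1,$$
with four new variables. These equations can be satisfied exactly when the clause holds. The resulting system is sparse and has $10M$ variables. ∎

**Lemma 3.2.** *Given a sparse system with $N\ge p^2$ variables, we can assign in polynomial time a row in $[p]$ to each variable and a column in $[p]$ to each equation, so that each row–column pair receives at most $21N/p^2$ incidences.*

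*Proof.* Distribute the variables evenly among the rows. Each row then has at most $3\lceil N/p\rceil\le6N/p$ incidences.

Now assign the equations one at a time. Call a row–column pair *full* if it already has more than $18N/p^2$ incidences. Each row has fewer than $p/3$ full pairs. An equation involves at most three rows, so some column is full in none of them, and we choose that column. In the end, each pair has at most $18N/p^2+3\le21N/p^2$ incidences. ∎

### 3.2 Routers

A *route* in a simple graph is a non-empty sequence of edges in which any two consecutive edges are distinct and lie on a specified 4-cycle. A *$p$-router* is a simple graph $\Gamma$ with $p$ distinct input edges, $p$ distinct output edges, and a route from each input edge to each output edge. An edge may be both an input and an output. We require that each vertex lie on at most two output edges, and on at most $8p$ of the specified 4-cycles, counted over all steps of all routes.

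**Lemma 3.3.** *The following $p$-routers exist.*

1. *The complete graph $K_{2p}$.*
2. *The $(p+1)\times(p+1)$ grid.*
3. *For $p=2^h\ge2$, a graph on $2ph$ vertices whose edges can be partitioned into two subgraphs of treewidth at most two.*

*Proof.* (1) Use the edges of a perfect matching as both inputs and outputs. Any two of them lie on a 4-cycle, so each route has at most one step. A vertex lies on at most $2p$ of the cycles.

(2) Index the unit squares by $[p]\times[p]$, as in a matrix. Input $r$ is the left side of square $(r,1)$, and output $c$ is the bottom side of square $(p,c)$. The route between them crosses the squares $(r,1),\dots,(r,c),\dots,(p,c)$. Each square is used by at most $2p$ routes, and each vertex lies on at most four squares.

(3) The vertices are the triples $(x,i,\epsilon)\in\{0,1\}^h\times[h]\times\{0,1\}$. There are three kinds of edges:

- the *rung* $e(x,i)$ joins $(x,i,0)$ to $(x,i,1)$;
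- a *side edge* joins $(x,i,\epsilon)$ to $(x,i+1,\epsilon)$;
- a *cross edge* joins $(x,i,\epsilon)$ to $(x',i,\epsilon)$, where $x'$ is $x$ with bit $i$ flipped.

The rungs and side edges form disjoint ladders, and the cross edges form a matching. This is the required partition.

For $r,c\in\{0,1\}^h$, input $r$ is $e(r,1)$ and output $c$ is $e(c,h)$. The route between them consists of rungs. At level $i$, it flips bit $i$ if that bit differs from $c_i$, and then moves to level $i+1$ if $i<h$. It can use $e(x,i)$ only if
$$x=c_1\cdots c_{i-1}r_i\cdots r_h\quad\text{or}\quad x=c_1\cdots c_ir_{i+1}\cdots r_h.$$
Each condition holds for $p$ pairs $(r,c)$. Every vertex lies on exactly one rung, and a route through that rung has at most two cycles containing it. So a vertex lies on at most $4p$ cycles. ∎

### 3.3 Exact Orientations

Let $\Gamma$ be a graph. A *$d$-dimensional orientation instance* on $\Gamma$ has a set of *tokens*, each placed on an edge of $\Gamma$. An edge may carry many tokens. For each $i\in[d]$, every token $g$ has a weight $\omega_i(g)$ and every vertex $j$ has a target $t_i(j)$. These are non-negative integers. We require that every token have positive weight in some coordinate, and that
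$$\sum_{j}t_i(j)=\sum_g\omega_i(g)\qquad\text{for all } i\in[d].\tag{1}$$
The *total weight* is $S=\sum_i\sum_g\omega_i(g)$. An *orientation* sends each token to one end of its edge. It is *exact* if, for all $i$ and $j$, the tokens sent to $j$ have total $\omega_i$-weight $t_i(j)$.

**Lemma 3.4.** *Fix $d\ge1$ and a $p$-router $\Gamma$ on $b$ vertices. Given a sparse system with $N\ge p^2$ variables, we can construct in polynomial time a $d$-dimensional orientation instance on $\Gamma$ that has an exact orientation if and only if the system is solvable. Its total weight satisfies*
$$S\le 5bd\cdot2^{CN/(pd)},$$
*where $C$ is an absolute constant.*

*Proof.* We first express the system through small tests, and then pack the tests into digits.

A *test* is a set of at most four tokens. Its *support* is the set of ends of their edges, and will have at most four vertices. Each vertex of the support has a *quota*, and the quotas sum to the number of tokens in the test. An orientation *passes* the test if each vertex of the support receives exactly its quota of these tokens.

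**Variables.** Apply Lemma 3.2, and mark one end of each input edge and of each output edge. For each variable $x$ in row $r$, place a token $g_x$ on input $r$. Sending $g_x$ to the marked end represents $x=1$.

**Incidences.** Consider an incidence of $x$ with an equation in column $c$. Let $f_0,\dots,f_h$ be the route from input $r$ to output $c$. Put $g_0=g_x$, and place new tokens $g_1,\dots,g_h$ on $f_1,\dots,f_h$.

For the step from $f_{i-1}$ to $f_i$, place a new token on each of the other two edges of its 4-cycle. These two tokens form a test with $g_{i-1}$ and $g_i$, in which all four quotas are $1$. The test is passed exactly when all four tokens move in the same direction around the cycle. Hence each orientation of $g_x$ extends in exactly one way that passes these tests, and the two orientations of $g_x$ send $g_h$ to different ends of output $c$.

If $x=1$ sends $g_h$ to the marked end, call $g_h$ the *copy* for this incidence. Otherwise, place one more token $g'$ on output $c$, add the test $\{g_h,g'\}$ with quota $1$ at both ends, and call $g'$ the copy. In either case, the tests force the copy to the marked end if and only if $x=1$.

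**Equations.** The two or three copies belonging to an equation form a test. The marked end of their output edge has quota $1$, and the other end has the remainder.

The system is now solvable if and only if some orientation passes all tests. Every token belongs to a test.

**Packing.** Let $q$ be the largest number of tests whose supports share a vertex. Each route serves at most $21N/p^2$ incidences. A vertex lies on at most $8p$ cycles and on the last edge of at most $2p$ routes. Each incidence accounts for at most two tests supported on its output edge. Therefore
$$q\le(8p+4p)\cdot21N/p^2=252N/p.$$

Colour the tests greedily with $4q$ colours, so that tests of the same colour have disjoint supports. Put $L=\lceil4q/d\rceil$, and identify the colours with distinct pairs $(i,\ell)\in[d]\times\{0,\dots,L-1\}$. A test of colour $(i,\ell)$ contributes $5^\ell$ to $\omega_i(g)$ for each of its tokens $g$. For each $j$ in its support, it contributes $5^\ell$ times the quota of $j$ to $t_i(j)$. Each test contributes equally to the two sides of (1).

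Fix an orientation and a vertex $j$. A token sent to $j$ belongs only to tests whose support contains $j$, and there is at most one such test of each colour. Since a test has at most four tokens, adding the weights received by $j$ in base $5$ produces no carries. The orientation is therefore exact if and only if it passes all tests. Finally, $t_i(j)<5^L$, so (1) gives $S\le bd\cdot5^L$, and the bound follows. ∎

## 4 Lower Bounds on the Value Exponent

**Theorem 4.1.** *Assume ETH, and fix $\alpha,\beta\ge1$. There is $\delta>0$, depending only on $\alpha$, such that the following holds for all sufficiently large $n$. The value exponent is at least $\delta n\lambda$ for the envy problems, and at least $\delta\lambda$ for the share problems, where*

- *(a) $\lambda=1$ on subgraphs of the graphs $K_{2,s}$, $s\ge1$;*
- *(b) $\lambda=\min\{k,n\}$ on graphs of treewidth at most $k$, for any $k\ge2$;*
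- *(c) $\lambda=\sqrt n$ on planar graphs;*
- *(d) $\lambda=n/\log n$ on graphs of treewidth at most two, provided that $\alpha\ge2$.*

*The bounds for the share problems hold even for identical valuations.*

**The item graph.** Both reductions start from the same graph. Take an orientation instance on $\Gamma$, and partition the edges of $\Gamma$ into spanning subgraphs $\Gamma_1,\dots,\Gamma_\alpha$, of which only the first two may have edges. The *item graph* has a *hub* $z_{j,\ell}$ for each $j\in V(\Gamma)$ and each *layer* $\ell\in[\alpha]$. Each token on an edge $jj'$ of $\Gamma_\ell$ is also a vertex, adjacent to $z_{j,\ell}$ and $z_{j',\ell}$. There are no other edges.

The item graph is planar if all the $\Gamma_\ell$ are planar. Its treewidth is at most the larger of $2$ and their maximum treewidth.

Given an orientation, the *natural bundle* of $j$ consists of $z_{j,1},\dots,z_{j,\alpha}$ and the tokens sent to $j$. It induces $\alpha$ stars, so it is $(\alpha,\beta)$-compact.

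### 4.1 Envy-Freeness

The idea is to add agents who receive no tokens. Each of them checks one coordinate of all the natural bundles at once.

**Lemma 4.2.** *Take a $d$-dimensional orientation instance of total weight $S$ on a $b$-vertex graph, and put $n=2b+d$. In polynomial time, we can add isolated vertices to its item graph and define valuations for $n$ agents, with $W\le(n+S)^{O(1)}$, such that the following hold.*

1. *If there is an exact orientation, then some compact allocation is envy-free, complete and Pareto-optimal.*
2. *If some allocation, compact or not, is envy-free and either complete or Pareto-optimal, then there is an exact orientation.*

*Proof.* **Agents.** There is a *holder* $j$ for each $j\in V(\Gamma)$, and an *inspector* $i$ for each $i\in[d]$.

For each $j\in V(\Gamma)$, we add one further inspector $i$, with her own weights and targets. We put $\omega_i(g)=0$ if $j$ is an end of the edge of $g$, and $\omega_i(g)=1$ otherwise. We put $t_i(j)=0$, and $t_i(j')=S$ for $j'\ne j$. Note that there are at most $S$ tokens.

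**Anchors.** Each agent $a$ has an *anchor* $z_a$. For a holder $j$, it is the hub $z_{j,1}$. For an inspector, it is a new isolated vertex.

**Valuations.** We combine three additive functions $u$, $\rho_a$ and $w_a$. All values not specified below are zero.

- The function $u$ is common to all agents. For a token $g$, a holder $j$ and an inspector $i$, let
$$u(g)=\sum_{h\in[d]}\omega_h(g),\qquad u(z_j)=3S-\sum_{h\in[d]}t_h(j),\qquad u(z_i)=3S.$$
Every token has positive $u$-value, and every anchor has $u$-value at least $2S$. By (1), the total $u$-value is $3Sn$.
- For a holder $j$, let $\rho_j(z_j)=2$, and let $w_j(g)=S$ for every token $g$ on an edge at $j$.
- For an inspector $i$, let $\rho_i(z_i)=1$ and $w_i(z_i)=S$. For every holder $j$, let $\rho_i(z_j)=1$ and $w_i(z_j)=S-t_i(j)$. For every token $g$, let $w_i(g)=\omega_i(g)$.

The number $K=(n+S)^2$ exceeds the total value of each $\rho_a$ and each $w_a$. Define
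$$v_a=K^2u+K\rho_a+w_a.$$
Then agent $a$ compares bundles lexicographically by $(u,\rho_a,w_a)$.

**Proof of (1).** Take an exact orientation. Give each holder her natural bundle and each inspector her anchor. This allocation is compact and complete, and every bundle has $u$-value $3S$.

A holder $j$ prefers her own bundle, because of $\rho_j$. An inspector $i$ prefers her own bundle to that of any other inspector, because of $\rho_i$. She assigns the triple $(3S,1,S)$ to her own bundle, and
$$\bigl(3S,\ 1,\ S-t_i(j)+\omega_i(\text{tokens held by }j)\bigr)\tag{2}$$
to the bundle of holder $j$. The last entry is at most $S$, so the allocation is envy-free.

Every item goes to an agent who values it most. The allocation therefore maximises the sum of utilities, and is Pareto-optimal.

**Proof of (2).** Completeness and Pareto-optimality each imply that all tokens and anchors are allocated. By envy-freeness, all bundles have the same $u$-value, which must be $3S$. Two anchors together have $u$-value at least $4S$, so each bundle contains exactly one anchor. A bundle that contains an inspector's anchor contains no tokens.

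Holder $j$ must hold $z_j$, since otherwise she envies its owner. Thus the inspectors hold the inspectors' anchors, and the holders have all the tokens. Inspector $i$ gives $\rho_i$-value $1$ to every holder's bundle, so she must hold $z_i$.

Comparing her bundle with (2), we get
$$\omega_i(\text{tokens held by }j)\le t_i(j)$$
for every inspector $i$ and holder $j$. For the $b$ further inspectors, these inequalities say that each token goes to an end of its edge. For $i\in[d]$, summing over $j$ and using (1) shows that all the inequalities are equalities. We have obtained an exact orientation. ∎

### 4.2 Proportionality and Maximin Shares

**Lemma 4.3.** *Take a one-dimensional orientation instance of total weight $S$ on a graph with vertex set $[n]$. In polynomial time, we can define a valuation on its item graph, common to $n$ agents and with $W\le(n+S)^{O(\alpha)}$, such that the following are equivalent:*

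1. *there is an exact orientation;*
2. *there is a compact proportional allocation;*
3. *the maximin share equals $W/n$.*

*Proof.* For identical valuations, (2) and (3) are equivalent by definition.

Put $M=S+n^2+1$. Give each token $g$ the value $\omega_1(g)$, and each hub $z_{j,\ell}$ the value $M^{\ell+1}$. Then subtract $t_1(j)$ from the value of $z_{j,1}$. If $\alpha\ge2$, also add $jM$ to the value of $z_{j,1}$ and subtract $jM$ from that of $z_{j,2}$. All values are positive, and by (1) their sum is $nT$, where $T=\sum_{\ell=1}^{\alpha}M^{\ell+1}$.

Under an exact orientation, each natural bundle has value $T$. So (1) implies (2).

Conversely, a proportional allocation is complete and gives every bundle the value $T$. If a bundle has $n_\ell$ hubs in layer $\ell$, then
$$0=\sum_{\ell=1}^{\alpha}(n_\ell-1)M^{\ell+1}+AM+A'.$$
Here $A$ collects the terms $\pm j$, and $A'$ is the weight of the bundle's tokens minus the targets of its first-layer hubs. All coefficients are integers of absolute value less than $M$, so they all vanish. The bundle thus has exactly one hub in each layer. If it contains $z_{j,1}$, then its tokens have weight $t_1(j)$, and when $\alpha\ge2$ it also contains $z_{j,2}$.

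The $\alpha$ hubs of the bundle lie in different components of the item graph. A compact bundle has at most $\alpha$ components, so each of its tokens is adjacent to one of its hubs. Only the first two layers have tokens, so each of these tokens lies on an edge at $j$. The allocation therefore defines an exact orientation. ∎

### 4.3 Proof of the Theorem and Its Consequences

*Proof of Theorem 4.1.* In each case, Lemma 3.3 gives a $p$-router $\Gamma$ with $b\le n/3$ vertices and $p=\Omega(\lambda)$.

- In (a), take $K_2$.
- In (b), take $K_{2p}$ with $p=\min\{\lfloor(k+1)/2\rfloor,\lfloor n/6\rfloor\}$.
- In (c), take the largest square grid with at most $n/3$ vertices.
- In (d), take the largest router of the third kind with at most $n/3$ vertices.

In (a)–(c), let $\Gamma_1=\Gamma$. In (d), let $\Gamma_1$ and $\Gamma_2$ be the two subgraphs from Lemma 3.3. In every case, the item graph belongs to the stated class, even after isolated vertices are added.

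For the envy problems, put $d=n-2b\ge n/3$. Lemmas 3.4 and 4.2 turn a sparse system with $N\ge p^2$ variables into an equivalent instance with $n$ agents. As $n$ is fixed, this instance has size polynomial in $N$, and
$$W=O\bigl(2^{C'N/(pd)}\bigr)$$
for an absolute constant $C'$. An algorithm with runtime $W^e|I|^{O(1)}$ would solve the system in time $2^{C'eN/(pd)}N^{O(1)}$. By Lemma 3.1, $e\ge\varepsilon_0pd/C'=\Omega(n\lambda)$.

For the share problems, add isolated vertices to $\Gamma$ until it has $n$ vertices, put $d=1$, and use Lemma 4.3. The same calculation applies with $C'=O(\alpha)$, and gives $e=\Omega(\lambda/\alpha)$. ∎

The reductions use only two properties of compactness: every disjoint union of $\alpha$ stars is an allowed bundle, and no allowed bundle has more than $\alpha$ components. Theorem 4.1 therefore also holds for connected bundles, with $\alpha=1$, and for Madathil's strongly $(\alpha,\beta)$-compact bundles, with $\beta\ge2$.

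**Corollary 4.4.** *Assume ETH. With no constraint on the bundles, the value exponent of both envy problems is $\Theta(n^2)$.*

*Proof.* Part (2) of Lemma 4.2 does not use compactness, so the proof of Theorem 4.1(b) with $k=n$ gives the lower bound. For the upper bound, the standard dynamic program lists all attainable matrices $(v_i(\pi(j)))_{i,j}$ of complete allocations in time $W^{O(n^2)}|I|^{O(1)}$. Both questions can be answered from this list. ∎

**Corollary 4.5.** *Assume ETH, and consider either connected bundles or $(1,\beta)$-compact bundles with $\beta\ge2$. There is $\delta>0$ such that, for all sufficiently large $n$, neither envy problem with 0/1 valuations can be solved in time $O(m^{\delta n^{3/2}})$ on planar graphs, or in time $O(m^{\delta n\min\{k,n\}})$ on graphs of treewidth at most $k\ge2$.*

*Proof.* Take the instance of Lemma 4.2 with $\alpha=1$. Attach $\max_a v_a(z)\ge1$ leaves to each item $z$. Let agent $a$ value exactly $v_a(z)$ of these leaves at $1$, and all other leaves and all original items at $0$. This preserves planarity and the treewidth bound, and adds at most $nW$ vertices.

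Extend the allocation from part (1) of the lemma by giving each leaf to the owner of its neighbour. The bundles have radius at most two, and the allocation remains envy-free and complete. Each leaf is valued by its owner, so the allocation is Pareto-optimal.

Conversely, consider a connected envy-free allocation that is complete or Pareto-optimal. It allocates all leaves, so each agent receives at least a $1/n$ fraction of her total value. This is more than $1$. No bundle is therefore a single leaf, and every leaf goes with its neighbour. Deleting the leaves gives a complete envy-free allocation of the original instance.

The new instance has $O(2^{C'N/(pd)})$ vertices, and we conclude as in the proof of Theorem 4.1. ∎

## 5 Compact Allocations of $K_{2,s}$-Minor-Free Graphs

Our reductions need many short paths between two hubs. Without such paths, the size of the values does not matter.

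**Theorem 5.1.** *For fixed $n,\alpha,\beta$ and $s$, the envy problems and the share problems can be solved in time $|I|^{O(1)}$ on $K_{2,s}$-minor-free graphs. So can the existence problem for compact maximin fair allocations.*

*Proof.* Let $P(\ell)$ be the largest number of paths of length at most $\ell$ between two distinct vertices. Take a maximal family of internally disjoint paths between these vertices, with lengths between $2$ and $\ell$. It has fewer than $s$ members, and hence fewer than $s\ell$ internal vertices. Every path of such a length between the two vertices passes through one of these. Thus $P(1)\le1$ and
$$P(\ell)\le1+s\ell\,P(\ell-1)^2.$$

Fix a tuple $(C_j)_j$ of centre sets. Let $Y$ consist of the centres and all vertices on paths of length at most $2\beta$ between distinct centres. By the bound above, $|Y|$ is bounded by a constant.

Consider a map $\sigma\colon Y\to[n]\cup\{\bot\}$ that takes the value $j$ on $C_j$ for each $j$. Let $\pi_\sigma(j)$ be the set of vertices reachable from $C_j$ by a path of length at most $\beta$ whose vertices in $Y$ are all mapped to $j$.

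We claim that these sets are disjoint. Suppose that such paths $Q$ and $Q'$, for distinct agents $j$ and $j'$, end at the same vertex. Let $y$ be the first vertex of $Q$ that lies on $Q'$. Following $Q$ to $y$ and then $Q'$ backwards gives a path of length at most $2\beta$ between distinct centres. So $y\in Y$ and $j=\sigma(y)=j'$, a contradiction. Hence $\pi_\sigma$ is an allocation, and it is centred at $(C_j)_j$.

Now let $\pi$ be any allocation centred at $(C_j)_j$, and let $\sigma$ record its owners on $Y$. Then $\pi(j)\subseteq\pi_\sigma(j)$ for all $j$, so passing to $\pi_\sigma$ lowers the value of no bundle. If $\pi$ is complete, then $\pi_\sigma=\pi$. If $\pi$ is Pareto-optimal, then the added items are worthless to everyone, and no value changes. For all the problems, it therefore suffices to examine the polynomially many allocations $\pi_\sigma$. ∎

## 6 Faster Algorithms for Bounded Treewidth and Planar Graphs

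**Theorem 6.1.** *Fix $\alpha,\beta\ge1$. The value exponent is $O(n\kappa)$ for the envy problems. It is $O(\kappa)$ for the share problems and for the existence of a compact maximin fair allocation. Here*

- *(a) $\kappa=\min\{k+1,n\}$ on graphs of treewidth at most $k$, if $\alpha=1$;*
- *(b) $\kappa=\sqrt n$ on any minor-closed class that excludes an apex graph, if $\alpha=1$;*
- *(c) $\kappa=n$ on both kinds of classes, for every $\alpha$.*

*In (b), the hidden constant depends on $\beta$ and on the class.*

**Outline of the algorithm.** We follow Madathil in guessing the centres and labelling vertices with distances. The saving comes from also guessing the agents' utilities in advance. Fairness then becomes a separate condition on each bundle, so we can test a bundle as soon as it is finished and discard its values. When $\alpha=1$, bundles are connected, and only those that meet the current bag are partly built.

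**Lemma 6.2.** *Suppose that we are given a graph $G$, a nice tree decomposition of width $k\ge1$, and centre sets $(C_j)_j$. Suppose that each agent $j$ has an additive function $\mu_j\colon2^{V(G)}\to\{0,\dots,W\}^D$ and a product $B_j$ of $D$ intervals. We can decide whether some allocation $\pi$ centred at $(C_j)_j$ satisfies $\mu_j(\pi(j))\in B_j$ for all $j$ in time*
$$(n\beta+2)^{O(k)}\cdot W^{O(D\kappa)}\cdot|I|^{O(1)},$$
*where $\kappa=\min\{k+1,n\}$ if $\alpha=1$, and $\kappa=n$ otherwise. We may also require that $\pi$ be complete.*

*Proof.* An agent with $C_j=\emptyset$ receives the empty bundle. We test her condition directly and ignore her from now on.

A *labelling* gives each vertex either the label $\bot$ or a label $(j,h)$ with $0\le h\le\beta$. The label $(j,0)$ must be used exactly on $C_j$. If completeness is required, $\bot$ is forbidden. A *predecessor* of a vertex labelled $(j,h)$ is a neighbour labelled $(j,h-1)$. The labelling is *valid* if every vertex with $h>0$ has a predecessor.

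Giving agent $j$ all vertices labelled $(j,\cdot)$ turns a valid labelling into an allocation centred at $(C_j)_j$. Every such allocation arises in this way, by taking $h$ to be the distance to $C_j$ inside the bundle.

**States.** If $\alpha=1$, an agent is *open* at a node when she owns a vertex of its bag. If $\alpha\ge2$, all agents are always open. At most $\kappa$ agents are open at a node. A state consists of:

- the labels of the vertices in the bag;
- a flag for each of these vertices, recording whether one of its predecessors has been forgotten below;
- for each open agent, a vector in $\{0,\dots,W\}^D$ that accumulates the values of her forgotten vertices.

We compute the reachable states from the leaves upwards, and discard any state in which a vector leaves this range.

**Leaf node.** The bag is empty, and all vectors are zero.

**Introduce node.** Try every permitted label for the new vertex, and leave its flag unset. If its owner becomes open, give her the zero vector.

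**Join node.** Combine two states with equal labels. Take the disjunction of the flags and the sum of the vectors.

**Forget node.** Let $z$ be the forgotten vertex. If its label is $\bot$, simply remove it. Otherwise, let its label be $(j,h)$. If $h>0$, require that its flag be set or that it have a predecessor in the bag. Set the flag of each bag vertex that has $z$ as a predecessor, and add $\mu_j(z)$ to the vector of $j$. If $j$ ceases to be open, require that her vector lie in $B_j$, and then discard the vector.

At the root, we accept if some reachable state has the vector of every open agent $j$ in $B_j$.

**Correctness.** A choice of compatible states at all nodes defines one labelling of $G$. When a vertex is forgotten, each of its neighbours is in the bag or was forgotten below. The predecessor checks therefore all succeed exactly when the labelling is valid.

Consider a valid labelling and its allocation $\pi$. If $\alpha\ge2$, the vector of $j$ at the root is $\mu_j(\pi(j))$. If $\alpha=1$, then $G[\pi(j)]$ is connected, so the nodes at which $j$ is open form a subtree. She ceases to be open exactly once, at the parent of the top node of this subtree. By then, each vertex of $\pi(j)$ has contributed to her vector exactly once. In both cases, the tested vector is $\mu_j(\pi(j))$, as required.

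Each node has at most $(2n(\beta+1)+2)^{k+1}(W+1)^{D\kappa}$ states. A join node examines pairs of states, and the runtime follows. ∎

*Proof of Theorem 6.1.* We first reduce each problem to tests of the form in Lemma 6.2, each of which we run for all $m^{O(\alpha n)}$ tuples of centre sets.

For proportionality, take $D=1$ and $\mu_j=v_j$, and use the proportional share as a lower bound. To compute the maximin share of agent $i$, take $\mu_j=v_i$ for all $j$, and try each common lower bound in $\{0,\dots,W\}$. Once the shares are known, maximin fairness is tested like proportionality.

For the envy problems, try all $(W+1)^n$ utility vectors $(y_1,\dots,y_n)$. Take $D=n$ and $\mu_j=(v_1,\dots,v_n)$, and let $B_j$ express that
$$v_j(\pi(j))=y_j\quad\text{and}\quad v_i(\pi(j))\le y_i\ \text{ for all } i.$$
Pareto-optimality depends only on $(y_1,\dots,y_n)$. We can test it by listing the utility vectors of all allocations, item by item, in time $W^{O(n)}|I|^{O(1)}$. This proves (a), and (c) for bounded treewidth.

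Now suppose that $G$ excludes an apex graph $H$ as a minor. For each tuple of centre sets, delete the vertices at distance more than $\beta$ from all centres, since they cannot be allocated. If completeness is required and some vertex is deleted, skip the tuple. Each remaining component is covered by at most $\alpha n$ balls of radius $\beta$, and so is each of its contractions.

Suppose that a component contracts to $T_h$, with $h>4\beta+2$. There are $(h-4\beta-2)^2$ vertices of $T_h$ at distance more than $2\beta$ from its boundary. A ball of radius $\beta$ that contains one of them avoids the boundary, and so has at most $(2\beta+1)^2$ vertices. Hence
$$(h-4\beta-2)^2\le\alpha n(2\beta+1)^2.$$
By Theorem 2.1, the remaining graph has treewidth $O(c_H\beta\sqrt{\alpha n})$. Lemma 6.2 now gives (b) and the rest of (c). ∎

Table 1 follows from Theorems 4.1, 5.1 and 6.1. For its second row, we use that a class excluding a planar graph has bounded treewidth. For its fifth row, we use that graphs of treewidth two are planar.

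## 7 Discussion

Under ETH, the bound $W^{O(n^2)}$ covers problems of quite different difficulty. In every tight nonzero entry of Table 1, envy-freeness costs a factor of $n$ in the exponent compared with proportionality. Planarity saves a factor of $\sqrt n$ when each bundle is a single ball, and almost all of this saving disappears when a second ball is allowed.

Three questions remain open. The first is whether the logarithmic gap for $\alpha\ge2$ can be closed. It comes from routing through a sparse graph, as does the logarithmic loss in the lower bounds of Marx (2010). The second is the value exponent of deciding whether a compact maximin fair allocation exists, for which we have only upper bounds. The third is the leading constant in the $\Theta(n^2)$ exponent of classic envy-free division, which would presumably require a stronger hypothesis than ETH.
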